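\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}

\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\large\textsc{Sharp Limits of One-Dimensional Jump Rate Estimation in Piecewise-Deterministic Markov Processes without Radial Symmetry}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
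\textbf{Abstract}\\
Aza\"{\i}s and Denis observed that one-dimensional jump rate estimators apply to a piecewise-deterministic Markov process moving along rays, provided that its jump rate is radially symmetric. We determine what remains possible without symmetry, when each jump contracts the radius by a fixed factor and redraws the direction uniformly. The targets are the moments of the jump rate over a sphere. The jump rate satisfies upper and lower bounds, is $s$-H\"older along rays, and is only measurable in the direction. From $n$ jumps, in every dimension $d\geq2$, the minimax error has order $n^{-s/(2s+1)}$ for the mean and $n^{-s/(2s+2)}$ for the second moment. The third moment has two transitions. Its minimax error has order $n^{-(2s-1)/(4s+4)}$ for $s\geq1$ and $n^{-s(2s-1)/(4s^2+5s-1)}$ for $1/2<s\leq1$, and does not tend to zero for $s\leq1/2$. The estimators use the radii only. The lower bounds allow the whole trajectory to be used, and for $s>1$ they persist under any fixed angular smoothness when $d$ is large enough.

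\textbf{Keywords}\\
Piecewise-deterministic Markov process; Jump rate; Minimax lower bound; Dimension-free rate; Frailty; Whitney decomposition
}

\section{Introduction}

\subsection{Piecewise-deterministic motion along rays}\label{ss:model}

A piecewise-deterministic Markov process (PDMP) follows a flow and jumps at random times \cite{D84}. We consider a PDMP on $\R^d\setminus\{0\}$, $d\geq2$, in polar coordinates $(y,u)\in(0,\infty)\times\mathbb{S}^{d-1}$. The uniform probability on the sphere is written $\ud u$. The local characteristics are the following.
\begin{itemize}
\item The flow keeps the direction $u$ fixed and increases the radius $y$ at unit speed.
\item Jumps occur at an unknown rate $\lambda(y,u)\geq0$.
\item A jump multiplies the radius by a known $\kappa\in(0,1)$ and draws an independent uniform direction.
\end{itemize}
Let $Z_i^-$ and $Z_i=\kappa Z_i^-$ be the radii before and after the $i$-th jump, and let $U_i$ be the direction after it. The initial radius $Z_0$ is fixed and $U_0$ is uniform. The radii form a Markov chain, with
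\begin{equation}\label{eq:G}
G(\xi,z):=\P(Z_1^->z\,|\,Z_0=\xi)=\int\exp\left(-\int_\xi^z\lambda(y,u)\,\ud y\right)\ud u,\qquad \xi\leq z.
\end{equation}
Unit speed is only a normalization. For a known radial speed $\Delta(y)>0$, such as that of the exponential flow, everything below applies to $\lambda/\Delta$.

\subsection{The symmetric example}

When $\lambda$ does not depend on $u$, the radius is a one-dimensional growth-fragmentation process. Let $\mu$ and $\mu^-$ be the invariant densities of $Z_i$ and $Z_i^-$. Then $\lambda(x)$ is equal to each of
\begin{equation}\label{eq:three}
\frac{\kappa\,\mu(\kappa x)}{\P_\mu(Z_0\leq x<Z_1^-)},\qquad
\frac{\mu^-(x)}{\P_\mu(Z_0\leq x<Z_1^-)},\qquad
-\frac{\partial_zG(\xi,x)}{G(\xi,x)}\quad(\xi<x).
\end{equation}
Aza\"{\i}s and Denis \cite{AD25} compare the kernel estimators built on these three formulas. In their last section they propose the symmetric planar model, with exponential flow, as a case where one-dimensional inference solves a multidimensional problem.

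\subsection{Goal: moments of the jump rate over a sphere}

We ask how far this reduction extends when the symmetry is dropped. Fix a radius $x>0$. The number $\lambda(x)$ is now replaced by the distribution of $\lambda(x,\cdot)$ over the sphere, and we consider its moments
$$M_k(\lambda)=\int\lambda(x,u)^k\,\ud u,\qquad k\geq1.$$
Thus $M_1$ is the radial profile of the jump rate, and $M_2-M_1^2$ measures the departure from symmetry. The data are the trajectory up to the $n$-th jump, that is $(Z_i,U_i)_{0\leq i\leq n}$.

\subsection{Earlier work, with comments}

\paragraph{Vaupel, Manton and Stallard (1979); Elbers and Ridder (1982)} Seen from the radius, the direction is a frailty in the sense of \cite{VMS79}, renewed at every jump. The identification theorem of \cite{ER82} requires the frailty to multiply a common baseline hazard. In \eqref{eq:G}, each direction carries an arbitrary hazard function. For ordinary survival data without such structure, Liu \cite{L26} studies the identified sets of quantities such as the mean individual hazard. Our data have the additional feature that the starting point $\xi$ varies.

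\paragraph{Linton, Nielsen and van de Geer (2003)} Marginal integration of a multivariate kernel estimator gives one-dimensional rates for the components of additive and multiplicative hazards \cite{LNG03}. It uses smoothness in the variables that are integrated out.

\paragraph{Fujii (2013); Krell (2016); Krell and Schmisser (2021)} The one-dimensional estimators of \cite{F13,K16,KS21} rest on the first two formulas in \eqref{eq:three}, as shown in \cite{AD25}. For smoothness $s$, \cite{KS21} proves the lower bound $n^{-s/(2s+1)}$ in $\mathbb{L}^2$-norm, and attains it up to a logarithm when $s\geq1/2$.

\paragraph{Aza\"{\i}s and Muller-Gueudin (2016)} The third formula is used in \cite{AM16} to estimate a jump rate pointwise in any dimension. The estimator smooths in $d+1$ variables, so its rate deteriorates with $d$.

\begin{remark}
Without symmetry, the formulas \eqref{eq:three} need not return $M_1$. Let $\lambda=\lambda(u)$ be a continuous, positive and non-constant function of the direction. Each formula then equals $\int\lambda W\,\ud u/\int W\,\ud u$. For the third one, $W=e^{-\lambda(u)(x-\xi)}$. For the first two, $W=\int_0^xe^{-\lambda(u)(x-\xi)}\mu(\xi)\,\ud\xi$. These weights decrease strictly with $\lambda(u)$, so all three formulas are strictly smaller than $M_1$.
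\end{remark}

\subsection{Bilinear formulas for the moments}

For a fixed direction, put $a(y)=\exp\int_x^y\lambda$ and $b=1/a$. The integrand of \eqref{eq:G} is $a(\xi)b(z)$. For smooth $\lambda$, direct differentiation gives $\lambda^k=\calB_k(a,b)$, where
\begin{equation}\label{eq:bilinear}
\calB_1(a,b)=-ab',\qquad\calB_2(a,b)=-a'b',\qquad\calB_3(a,b)=\tfrac12(a'b''-a''b').
\end{equation}
Since these expressions are bilinear, their averages over the sphere are derivatives of $G$ at the point $(x,x)$, on the boundary of its domain. Our estimators regularize these identities.

\subsection{Contribution}

We find the minimax rates for $M_1$, $M_2$ and $M_3$, without logarithmic loss, for every radial smoothness $s>0$ and with no angular regularity (Theorems~\ref{th:upper} and~\ref{th:lower}). The mean keeps the one-dimensional rate. The second moment has the rate of a two-dimensional problem, whatever $d$ is.

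The main result concerns the third moment. Although \eqref{eq:bilinear} suggests that $\lambda$ must be differentiable, $M_3$ can be estimated uniformly consistently exactly when $s>1/2$, and its rate changes form at $s=1$. The critical value $s=1/2$ is settled by an exact construction (Theorem~\ref{th:critical}). We are not aware of earlier versions of the rates for $M_2$ and $M_3$, or of this threshold.

Section~\ref{s:main} states the results and outlines the proofs. Section~\ref{s:tcp} is a short complement on higher moments, and Section~\ref{s:conclusion} concludes. Full proofs are in Appendix~\ref{app}.

\section{Minimax rates}\label{s:main}

\subsection{Model assumptions}

Let $I=[x/2,3x/2]$. For $s>0$ and $r=\lceil s\rceil$, let $\|f\|_s$ be the maximum of the supremum norms of $f,\dots,f^{(r-1)}$ on $I$ and of the $(s-r+1)$-H\"older constant of $f^{(r-1)}$ on $I$. Fix $A\geq2$ and an integer $m\geq0$.

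\begin{assumptions}\label{ass}
The class $\calL_{s,m}$ consists of the measurable, locally bounded jump rates that satisfy the following conditions.
\begin{itemize}
\item[(i)] $\lambda(y,u)\geq1/A$ for $y\geq x/2$, and $\lambda(y,u)\leq A$ for $y\leq2x/\kappa$.
\item[(ii)] $\|\lambda(\cdot,u)\|_s\leq A$ for every $u$.
\item[(iii)] If $m\geq1$, then for every $y\in I$ the map $v\mapsto\lambda(y,v/|v|)$ is $C^m$, and its partial derivatives of order at most $m$ are bounded by $A$ on the sphere.
\end{itemize}
\end{assumptions}

Condition (i) makes the chain return near $x$, and no mixing hypothesis is needed. The class $\calL_{s,0}$ imposes no regularity in the direction. The minimax risk is
$$\calR_n(k,s,m)=\inf_{\widehat M}\ \sup_{\lambda\in\calL_{s,m}}\left(\E_\lambda\left[(\widehat M-M_k(\lambda))^2\right]\right)^{1/2},$$
where $\widehat M$ ranges over all measurable functions of the data, directions included.

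\subsection{Main results}

Define
$$\gamma_1=\frac{s}{2s+1},\qquad\gamma_2=\frac{s}{2s+2},\qquad
\gamma_3=\begin{cases}0&\text{if }s\leq1/2,\\[2pt]
\dfrac{s(2s-1)}{4s^2+5s-1}&\text{if }1/2<s\leq1,\\[10pt]
\dfrac{2s-1}{4s+4}&\text{if }s\geq1.\end{cases}$$

\begin{theorem}\label{th:upper}
Let $s>0$ and $k\in\{1,2,3\}$. There is an estimator $\widehat M_{k,n}$, computed from $Z_0,\dots,Z_n$ only, such that
$$\sup_{\lambda\in\calL_{s,0}}\left(\E_\lambda\left[(\widehat M_{k,n}-M_k(\lambda))^2\right]\right)^{1/2}\leq Cn^{-\gamma_k}.$$
The estimator and the constant $C$ depend on $(s,A,x,\kappa,Z_0)$, but not on $d$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:linear} and~\ref{app:upper}.\end{proof}

These rates cannot be improved, even by using the directions.

\begin{theorem}\label{th:lower}
Let $d\geq2$, $s>0$ and $k\in\{1,2,3\}$. Then
$$\liminf_{n\to\infty}\,n^{\gamma_k}\,\calR_n(k,s,m)>0$$
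for $m=0$. The same holds for $m\geq1$ in each of the following cases:
\begin{itemize}
\item $k=1$;
\item $k=2$ and $d-1>8m(s+1)/s$;
\item $k=3$, $s>1$ and $d-1>16m(s+1)/(s-1)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendices~\ref{app:transfer} and~\ref{app:lower}.\end{proof}

For $s>1/2$, Theorem~\ref{th:upper} implies that the law of the radial process determines $M_3$ within $\calL_{s,0}$. This fails at the critical value.

\begin{theorem}\label{th:critical}
Let $d\geq2$ and $0<s\leq1/2$. There are $\lambda_0,\lambda_1\in\calL_{s,0}$ with $M_3(\lambda_0)\neq M_3(\lambda_1)$ whose radial processes have the same law from every initial radius.
\end{theorem}
\begin{proof}See Appendix~\ref{app:whitney}.\end{proof}

\begin{remark}
For jump rates that are Lipschitz along rays, the three rates are $n^{-1/3}$, $n^{-1/4}$ and $n^{-1/8}$. Since $\gamma_1>\gamma_2>\gamma_3$ for every $s$, the variance and the third central moment have the same minimax rates over $\calL_{s,0}$ as $M_2$ and $M_3$, respectively.
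\end{remark}

\begin{remark}
In \cite[Remark~2.2]{AD25}, the estimator based on $G$ is slower than the other two, at equal spatial bandwidths, because it smooths in two variables. Our estimator of $M_1$ is also based on $G$ alone, yet it reaches the one-dimensional rate. The loss can therefore be avoided by combining several pairs of bandwidths.
\end{remark}

\subsection{Sketch of the proof}

For the upper bounds, we extrapolate $a$ from the left of $x$ and $b$ from the right. The two extrapolations are combined so that their errors multiply, as in the blending method of Gordon \cite{G71}. Finer details are then added using elongated rectangles in the $(\xi,z)$-plane, in the spirit of Smolyak's construction \cite{S63}.

The threshold comes from a comparison of two terms. On a segment of length $t$, the third moment contributes to $G$ at order $t^3$. After averaging over the position of the segment, the oscillations of $\lambda$ contribute at order $t^{2+2s}$. The quadratic estimate behind this is the one used for the Euler equations in \cite{CET94}. The first term dominates exactly when $s>1/2$.

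For the lower bounds, we start from two random hazards with different third moments. We then erase the difference between their survival functions away from the diagonal $\xi=z$. Correlating the signs of two small bumps changes $G$ only when $\xi$ lies in the first bump and $z$ in the second. We use one such pair of bumps for each piece of a Whitney decomposition of $\{\xi<z\}$. If $s>1/2$, the H\"older constraint stops the procedure at a positive distance from the diagonal, which gives the rate. If $s\leq1/2$, the procedure can be continued to all scales. Finally, the random hazard is spread over the sphere so finely that the observed directions carry independent copies of it, a device akin to that of \cite{RR97}.

\section{Higher moments and the TCP model}\label{s:tcp}

The list \eqref{eq:bilinear} cannot be continued. Put $q_i(y)=1/(y+i)$ and $r_i=\exp(-\int_\xi^zq_i)=1-(z-\xi)q_i(z)$. Then
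\begin{equation}\label{eq:harmonic}
r_1+r_3+r_1r_2+r_2r_3-2r_2-2r_1r_3=(z-\xi)^2(q_1q_2+q_2q_3-2q_1q_3)(z)=0.
\end{equation}
Cut the sphere into four parts of equal measure. On these parts, add to the TCP jump rate $\lambda(y)=y$ either
$$(q_1,\ q_3,\ q_1+q_2,\ q_2+q_3)\qquad\text{or}\qquad(q_2,\ q_2,\ q_1+q_3,\ q_1+q_3).$$
By \eqref{eq:harmonic}, the two models have the same $G$. Expanding the fourth powers shows that their values of $M_4$ differ by $(q_1q_2q_3)(x)^2$. A local version of this example shows that no dimension-free polynomial rate exists beyond the third moment.

\begin{proposition}\label{pr:four}
Let $k\geq4$, $s>0$, $m\geq0$ and $d-1>8m$. Then
$$\liminf_{n\to\infty}\,n^{8m/(d-1)}\,\calR_n(k,s,m)>0.$$
\end{proposition}
\begin{proof}See Appendix~\ref{app:four}.\end{proof}

\section{Concluding remarks}\label{s:conclusion}

Under Assumptions~\ref{ass}, the reduction to dimension one proposed in \cite{AD25} survives the loss of symmetry, but it needs formulas other than \eqref{eq:three}. Over $\calL_{s,0}$, the radii alone give the optimal rate for each of the first three moments.

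Our estimators require $s$ and the constants of the class, and we have not studied their numerical behavior. For $m\geq1$, we do not determine the minimax rates outside the cases listed in Theorem~\ref{th:lower}, and we do not claim that Proposition~\ref{pr:four} is sharp.

\appendix
\section{Proof of the main results}\label{app}

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $n$, on the bandwidths, on the direction or on $\lambda\in\calL_{s,0}$. In Appendices~\ref{app:linear} and~\ref{app:upper} they do not depend on $d$ either. Throughout, $n$ is large.

\subsection{Linear functionals of the survival function}\label{app:linear}

Let $\mathcal F_i=\sigma(Z_0,\dots,Z_i)$ and $\ell_n=\lceil\log^2n\rceil$.

\begin{lemma}\label{lem:design}
One can cut $I$ into cells of equal length $\delta_n\asymp\ell_n/n$ so that the event $\Omega_n$ that every cell contains at least $\ell_n$ of the points $Z_1,\dots,Z_{n-1}$ has probability $1-O(1/n)$.
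\end{lemma}
\begin{proof}
The variables $e_i=\int_{Z_{i-1}}^{Z_i^-}\lambda(y,U_{i-1})\,\ud y$ are independent standard exponentials. Extend them to an i.i.d. sequence indexed by $\mathbb Z$. By (i), $Z_i^-\leq\max(Z_{i-1},x/2)+Ae_i$. By induction,
$$(Z_i-x/2)_+\leq\kappa^iZ_0+W_i,\qquad W_i=A\sum_{j\geq0}\kappa^{j+1}e_{i-j}.$$
Put $v=x(1/\kappa-1)/2$. Splitting the series into a finite sum and an independent small tail shows that $\P(W_0\leq v/4)>0$. Choose a Lipschitz function $g$ on $\R_+$ with $\I_{[0,v/4]}\leq g\leq\I_{[0,v/2]}$. Since $W_i-\kappa^iW_0$ is independent of $W_0$, the covariance of $g(W_0)$ and $g(W_i)$ is $O(\kappa^i)$. By Chebyshev's inequality, for some $c_1>0$,
$$N:=\#\{0\leq i\leq n-2:\ Z_i\leq x/(2\kappa)\}\geq c_1n$$
with probability $1-O(1/n)$.

If $Z_i\leq x/(2\kappa)$, the conditional density of $Z_{i+1}$ is at least $c_2=A^{-1}e^{-2Ax/\kappa}$ on $I$. Let $N_B$ count the visits to a cell $B$. Successive conditioning gives $\E\exp(-N_B+c_2\delta_nN/2)\leq1$, and hence
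$$\P(N_B<\ell_n,\ N\geq c_1n)\leq\exp(\ell_n-c_1c_2n\delta_n/2).$$
Choose $\delta_n\asymp\ell_n/n$ with $c_1c_2n\delta_n\geq4\ell_n$, and sum over the cells.
\end{proof}

For $f\in\mathbb L^2(I)$ and a bounded function $Y(\xi,z)$, define
\begin{equation}\label{eq:That}
\widehat T(f,Y)=\sum_{B}\left(\int_Bf\right)\frac1{\ell_n}\sum_{i\in V_B}Y(Z_i,Z_{i+1}^-).
\end{equation}
Here $V_B$ consists of the first $\ell_n$ indices $1\leq i<n$ with $Z_i\in B$, or of all of them if there are fewer. Put $F(\xi)=\E[Y(\xi,Z_1^-)\,|\,Z_0=\xi]$.

\begin{lemma}\label{lem:probe}
Let $D\geq n^{-c}$ for a fixed $c<1$. Suppose that $F$ has Lipschitz constant $O(1)$ on $I$, and that the conditional variance of $Y(\xi,Z_1^-)$ is $O(D)$ on every cell meeting the support of $f$. Then
$$\E\left[\left(\widehat T(f,Y)-\textstyle\int fF\right)^2\I_{\Omega_n}\right]\lesssim\|f\|_2^2\,D/n.$$
\end{lemma}
\begin{proof}
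Split each response into $F(Z_i)$ and a centered term. The weight of index $i$ in \eqref{eq:That} is $\mathcal F_i$-measurable. The centered terms therefore form a martingale, whose second moment is
$$\lesssim\frac D{\ell_n}\sum_B\left(\int_Bf\right)^2\leq\frac{D\delta_n}{\ell_n}\|f\|_2^2\lesssim\frac Dn\|f\|_2^2.$$
On $\Omega_n$, the remaining sum differs from $\int fF$ by $O(\delta_n\|f\|_1)$. Finally, $\delta_n^2\lesssim D/n$.
\end{proof}

Call a \emph{block} a functional $\langle f,a\rangle\langle g,b\rangle$, where $\langle f,a\rangle=\int fa$, the functions $f,g$ are bounded and supported in $I$, and the support of $f$ lies to the left of that of $g$. Its \emph{width} $D$ is the length of an interval containing both supports. If $\int g=0$, this interval need only contain the support of $g$. Its \emph{cost} is $\|f\|_2\|g\|_1\sqrt D$.

Normalize $\|g\|_1=1$ and take $Y(\xi,z)=\int_{-\infty}^zg$. By \eqref{eq:G}, $F$ is $A$-Lipschitz and $\int fF$ is the average of the block over the sphere. The conditional density of $Z_1^-$ is at most $A$ on $I$. On the relevant cells we thus have $Y=\int g$ except with probability at most $A(D+\delta_n)$. Lemma~\ref{lem:probe} gives the following rule.

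\emph{On $\Omega_n$, the spherical average of a block of width at least $n^{-c}$, $c<1$, is estimated with $\mathbb L^2$-error $O(\mathrm{cost}/\sqrt n)$.}

All final estimators are truncated to $[0,A^k]$. The complement of $\Omega_n$ then contributes $O(n^{-1/2})$ to the risk, which is negligible.

From now on we translate the radial coordinate, so that $x$ becomes $0$ and $I=[-w,w]$.

\subsection{Upper bounds}\label{app:upper}

There is nothing to prove for $k=3$ and $s\leq1/2$. In the other cases we fix a direction, drop it from the notation, and approximate $\lambda(0)^k$ uniformly by functionals whose spherical averages can be estimated.

\subsubsection{Third moment for $1/2<s\leq1$}

Let $\tau\leq h$ be small. Let $K$ be the convolution of the uniform densities on $[-h,h]$, $[0,\tau]$, $[0,2\tau]$ and $[0,3\tau]$. For $j=1,2,3$, let $f_j$ be the same convolution with the factor on $[0,j\tau]$ omitted. Put
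$$T_j=\int f_j(\xi)\exp\left(-\int_\xi^{\xi+j\tau}\lambda\right)\ud\xi.$$
Expand $v\mapsto e^{-j\tau v}$ around the mean of $\lambda$ on $[\xi,\xi+j\tau]$. The linear term averages to zero, so
$$\exp\left(-\int_\xi^{\xi+j\tau}\lambda\right)=\frac1{j\tau}\int_\xi^{\xi+j\tau}e^{-j\tau\lambda(y)}\,\ud y+O(\tau^{2+2s}).$$
Hence $T_j=\int Ke^{-j\tau\lambda}+O(\tau^{2+2s})$. Since $\tau\leq\tau^{2s-1}$,
$$\frac{1-3T_1+3T_2-T_3}{\tau^3}=\int K\left(\frac{1-e^{-\tau\lambda}}\tau\right)^3+O(\tau^{2s-1})=\lambda(0)^3+O(h^s+\tau^{2s-1}).$$
Estimate the spherical average of $T_j$ by $\widehat T(f_j,\I_{\{z>\xi+j\tau\}})$. Lemma~\ref{lem:probe} applies with $D=\tau$ and $\|f_j\|_2^2\leq1/h$. The risk is therefore
$$O\left(h^s+\tau^{2s-1}+(nh\tau^5)^{-1/2}\right).$$
With $\tau=n^{-s/(4s^2+5s-1)}$ and $h=\tau^{2-1/s}$, all three terms equal $n^{-\gamma_3}$.

\subsubsection{Leading term in the remaining cases}

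Let now $k\in\{1,2\}$ and $s>0$, or $k=3$ and $s>1$. Recall that $r=\lceil s\rceil$. Choose $\omega_0,\dots,\omega_r\in C_c^\infty(1,2)$ with $\int\omega_i(v)v^j\,\ud v=\I_{\{i=j\}}$ for $0\leq i,j\leq r$. For $\tau\leq w/2$, set
$$P_\tau^\pm f(y)=\sum_{i=0}^r(\pm y/\tau)^i\int\omega_i(v)f(\pm\tau v)\,\ud v.$$
These operators reproduce polynomials of degree at most $r$. The operator $P_\tau^-$ reads $f$ on $(-2\tau,-\tau)$, and $P_\tau^+$ reads it on $(\tau,2\tau)$.

For $f\in\{a,b\}$ we have $\|f\|_{s+1}\lesssim1$. The $i$-th coefficient of $P^\pm_\tau f$ thus differs from the $i$-th Taylor coefficient of $f$ at $0$ by $O(\tau^{s+1-i})$. In particular these coefficients are bounded, and
\begin{equation}\label{eq:extrap}
(f-P_\tau^\pm f)^{(j)}=O(\tau^{s+1-j})\quad\text{on }[-\tau,\tau],\qquad 0\leq j\leq r.
\end{equation}
Let $K\in C_c^\infty(-1,1)$ have integral $1$ and vanishing moments of orders $1,\dots,3r$, and put $K_h=K(\cdot/h)/h$. Define
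$$T_h=\int K_h\left[\calB_k(a,P_h^+b)+\calB_k(P_h^-a,b)-\calB_k(P_h^-a,P_h^+b)\right].$$
The bracket equals $\lambda^k-\calB_k(a-P_h^-a,\,b-P_h^+b)$. By \eqref{eq:extrap},
\begin{equation}\label{eq:leading}
T_h=\int K_h\lambda^k+O(h^{2s+2-k}).
\end{equation}
Integrate by parts to remove the derivatives from $a$ and $b$. Then $T_h$ is a sum of boundedly many blocks of width $4h$, with $\|f\|_\infty\|g\|_\infty\lesssim h^{-k-2}$. Each has cost $O(h^{-k})$.

\subsubsection{Detail terms}

Let $\eta\leq\tau\leq w/2$ and $\psi_\eta=K_{\eta/2}-K_\eta$. The moments of $\psi_\eta$ of orders $0,\dots,3r$ vanish. Put
$$L_j=(P_\tau^-a)^{(j)}\,b,\qquad R_j=a\,(P_\tau^+b)^{(j)},$$
$$\calD_1=-L_0',\qquad\calD_2=-2L_1'+L_2+R_2,\qquad\calD_3=\tfrac32(R_2-L_2)'-(R_3-L_3),$$
and $T_{\eta,\tau}=\int\psi_\eta\calD_k$.

\begin{lemma}\label{lem:detail}
We have $T_{\eta,\tau}=\int\psi_\eta\lambda^k+O(\eta^s\tau^{s+2-k})$. Moreover, $T_{\eta,\tau}$ is a sum of boundedly many blocks of width at least $\eta$. Their squared costs are $O(\eta^{-1}\tau^{-1})$ for $k=1$, $O(\eta^{-1}\tau^{-3})$ for $k=2$, and $O(\eta^{-3}\tau^{-3})$ for $k=3$.
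\end{lemma}
\begin{proof}
\textbf{$\bullet$ Study of the bias}

Let $p$ be the Taylor polynomial of $\lambda$ at $0$ of degree $r-1$. Put $\rho(y)=\int_0^y(\lambda-p)$, $\bar a(y)=\exp\int_0^yp$ and $\bar b=1/\bar a$. Then $a=\bar ae^\rho$ and $b=\bar be^{-\rho}$. On $[-\eta,\eta]$ we have $\rho=O(\eta^{s+1})$ and $\rho'=O(\eta^s)$.

The functions $\bar a,\bar b$ have bounded derivatives of each order, and the same Taylor polynomials of degree $r$ as $a,b$. Therefore $(P_\tau^-a-\bar a)^{(j)}$ and $(P_\tau^+b-\bar b)^{(j)}$ are $O(\tau^{s+1-j})$ on $[-\tau,\tau]$. This holds for each $j\geq0$, because $s+1-j\leq0$ when $j>r$. It follows that, on $[-\eta,\eta]$,
\begin{align*}
L_j&=(P_\tau^-a)^{(j)}\bar b-\bar a^{(j)}\bar b\,\rho+O(\eta^{s+1}\tau^{s+1-j}),\\
R_j&=\bar a(P_\tau^+b)^{(j)}+\bar a\bar b^{(j)}\rho+O(\eta^{s+1}\tau^{s+1-j}).
\end{align*}
The first terms have bounded derivatives of each order, so they contribute $O(\eta^{3r+1})$ to $T_{\eta,\tau}$. This is within the stated error.

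For the remainders, move the outer derivative in $\calD_k$ onto $\psi_\eta$. Differentiated terms have $j=k-1$ and the others have $j=k$. The remainders thus contribute $O(\eta^s\tau^{s+2-k})$.

For the middle terms, use
\begin{gather*}
\bar a'\bar b=p,\qquad\bar a''\bar b=p^2+p',\qquad\bar a\bar b''=p^2-p',\qquad\bar a'''\bar b+\bar a\bar b'''=6pp'.
\end{gather*}
Their contributions to $\calD_1,\calD_2,\calD_3$ are respectively
$$\rho',\qquad2(p\rho)'-2p'\rho=2p\rho',\qquad3(p^2\rho)'-6pp'\rho=3p^2\rho'.$$
On the other hand, $\lambda^k=p^k+kp^{k-1}\rho'+O(\eta^{2s})$, with no remainder when $k=1$, and $\int\psi_\eta p^k=0$. This proves the first claim.

\textbf{$\bullet$ Study of the cost}

The terms of $T_{\eta,\tau}$ are multiples of $\int\psi_\eta^{(e)}L_j$ and $\int\psi_\eta^{(e)}R_j$, with $e\in\{0,1\}$ and $e+j=k$.

A term of the first kind is a sum of blocks with $\|f\|_2^2\lesssim\tau^{-1}$ and $\|g\|_1\lesssim\eta^{-e}\tau^{-j}$. Here $g$ is $\psi_\eta^{(e)}$ times a polynomial of degree at most $r$, so $\int g=0$ and the width is $2\eta$. The squared cost is $\lesssim\eta^{1-2e}\tau^{-1-2j}\leq\eta^{-1}\tau^{1-2k}$.

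A term of the second kind is a sum of blocks with $\|f\|_2^2\lesssim\eta^{-1-2e}\tau^{-2j}$, $\|g\|_1\lesssim1$ and width $3\tau$. The squared cost is $\lesssim\eta^{-1-2e}\tau^{1-2j}$. The pairs $(e,j)$ that occur are $(0,2)$ for $k=2$, and $(1,2)$ and $(0,3)$ for $k=3$. The second claim follows from $\eta\leq\tau$.
\end{proof}

\subsubsection{Choice of the bandwidths}

Take $h=n^{-1/(4s+4)}$, $\eta_j=2^{-j}h$ and $\tau_j=2^{\theta j}h$, with $\theta$ as in the table below. Let $J$ be the largest integer with $\tau_J\leq w/2$. By \eqref{eq:leading}, Lemma~\ref{lem:detail} and telescoping,
$$T_h+\sum_{j=0}^{J-1}T_{\eta_j,\tau_j}=\lambda(0)^k+O\left(\sum_{j=0}^J\eta_j^s\tau_j^{s+2-k}\right).$$
Since $\tau_J\asymp1$, the term $j=J$ accounts for $\int K_{\eta_J}\lambda^k-\lambda(0)^k=O(\eta_J^s)$.

Define $\widehat M_{k,n}$ by estimating each block on the left-hand side with \eqref{eq:That}, summing and truncating. All widths are at least $\eta_J\asymp h^{1+1/\theta}$, which exceeds $n^{-c}$ for some $c<1$ in each case. Since $n^{-1/2}=h^{2s+2}$, Minkowski's inequality bounds the risk by a multiple of
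$$h^{2s+2-k}\sum_{j=0}^J\left(2^{j\beta}+2^{j\beta'}\right).$$
Here $\beta=\theta(s+2-k)-s$ comes from the bias, and $\beta'$ comes from the costs:
$$\begin{array}{c|ccc}
k&\theta&\beta&\beta'\\\hline
1&(2s+1)/(2s+3)&1/(2s+3)&1/(2s+3)\\
2&1/2&-s/2&-1/4\\
3&1+1/s&-1/s&-3/(2s)
\end{array}$$
For $k=2,3$ the series converges, and the risk is $O(h^{2s+2-k})=O(n^{-\gamma_k})$. For $k=1$, since $2^J\asymp h^{-1/\theta}$, the risk is $O(h^{2s+1-1/(2s+1)})=O(n^{-\gamma_1})$. This proves Theorem~\ref{th:upper}.

\subsection{From random hazards to lower bounds}\label{app:transfer}

A \emph{potential} is a function $\varphi\in C^1(\R)$ with $\varphi'=0$ outside $I$ and $\|\varphi\|_{s+1}\leq1/2$. The hazard $1+\varphi'$ then satisfies (i) and (ii). For a random potential, put
$$\Gamma_\varphi(\xi,z)=\E\,e^{\varphi(\xi)-\varphi(z)},\qquad\xi\leq z.$$
The corresponding survival function is $e^{-(z-\xi)}\Gamma_\varphi(\xi,z)$. For a pair of random potentials $\varphi^0,\varphi^1$, put $E=\Gamma_{\varphi^1}-\Gamma_{\varphi^0}$ and
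\begin{gather*}
\calJ(\xi)=\int_\xi^\infty e^{-(z-\xi)}\left(E^2+(\partial_zE)^2\right)(\xi,z)\,\ud z,\\
\Delta_k=\left|\E\left(1+(\varphi^1)'(0)\right)^k-\E\left(1+(\varphi^0)'(0)\right)^k\right|.
\end{gather*}
The next lemma is an instance of the method of two fuzzy hypotheses \cite{T09}.

\begin{lemma}\label{lem:transfer}
Let the pair depend on $n$. Suppose that $n\Delta_k\to\infty$ and that, for some $h\geq1/n$ and a small enough constant $\varepsilon>0$,
\begin{equation}\label{eq:info}
\calJ(\xi)\leq\frac\varepsilon n\left(1+\frac1h\I_{\{|\xi|\leq3h\}}\right)\quad\text{for all }\xi.
\end{equation}
Then $\calR_n(k,s,0)\gtrsim\Delta_k$. For $m\geq1$, we also have $\calR_n(k,s,m)\gtrsim\Delta_k$ in each of the following cases:
\begin{itemize}
\item[(a)] both potentials are deterministic;
\item[(b)] each is uniform on a list of $16$ potentials, with repetitions allowed, all of which satisfy $\|\varphi'\|_\infty\leq\varepsilon n^{-2m/(d-1)}$.
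\end{itemize}
\end{lemma}
\begin{proof}
\textbf{$\bullet$ A random phase on the sphere}

Choose $\varrho\asymp n^{-2/(d-1)}$ with $\P(|U_0-U_1|\leq4\varrho)\leq1/(10n^2)$. Let $(u_l)$ be a maximal $\varrho$-separated subset of the sphere. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With independent $V_l$ uniform on $[0,1]$, set
$$\Theta(u)=\sum_l\chi(|u-u_l|/\varrho)\,V_l.$$
The supports have bounded overlap, so the derivatives of $\Theta$ of order $j$ are $O(\varrho^{-j})$. At every $u$, some coefficient equals $1$, so $\Theta(u)$ is uniform modulo $1$. Values at points with mutual distances greater than $4\varrho$ are independent.

\textbf{$\bullet$ The two priors}

Prior $i$ is the law of $\lambda(y,u)=1+\partial_y[\Phi_i(\Theta(u))](y)$, where $\Phi_i$ maps $\R/\mathbb Z$ to potentials. For $m=0$, take a Borel map that sends the uniform law to the law of $\varphi^i$. In case (a), take the constant map.

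In case (b), cut the circle into $80$ equal arcs. For each of the $32$ listed potentials $\varphi$, use one arc to pass from $0$ to $\varphi$ through multiples of $\varphi$, and one arc to return. The passage follows a fixed smooth profile with values in $[0,1]$, constant near both ends. If $\varphi$ comes from list $i$, insert between these two arcs a third one on which $\Phi_i=\varphi$. The image of the uniform law is then $1/5$ of the law of $\varphi^i$, plus a measure that does not depend on $i$. The angular derivatives of $\lambda$ of orders $1,\dots,m$ are $O(\varepsilon)$, so (iii) holds.

In all cases, the prior means of $M_k$ differ by at least $\Delta_k/5$. By the independence property of $\Theta$, the prior variances are $O(n^{-2})$.

\textbf{$\bullet$ Distance between the laws of the data}

The directions have the same law under both priors, and are independent of $\lambda$. With probability at least $9/10$, the mutual distances of $U_0,\dots,U_{n-1}$ exceed $4\varrho$. Given such directions, the $n$ hazards encountered are i.i.d., so the radii form a Markov chain.

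Under either prior, the conditional density of the next pre-jump radius is bounded and is $\gtrsim e^{-(z-\xi)}$. The two densities differ by at most $e^{-(z-\xi)}|E-\partial_zE|$. Bounding each one-step Kullback divergence by the $\chi^2$-divergence, the total divergence is $\lesssim\sum_{i<n}\E\calJ(Z_i)$. For $i\geq1$, $Z_i$ has a bounded density, and $\calJ(Z_0)\leq2\varepsilon$. By \eqref{eq:info}, the sum is $O(\varepsilon)$. By Pinsker's inequality, the two laws of the data are within $1/5$ in total variation.

Given an estimator $\widehat M$, consider the test that selects the nearer prior mean. Under one of the priors, it errs with probability at least $2/5$. Under both, $M_k$ is within $\Delta_k/20$ of its mean with probability tending to $1$. Hence, under one of the priors, $|\widehat M-M_k|\geq\Delta_k/20$ with probability at least $1/3$.
\end{proof}

\subsection{Construction of the random hazards}\label{app:lower}

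Fix $\Psi\in C_c^\infty(-1,1)$ with $\Psi(y)=y$ near $0$. Put
$$\zeta(y)=w\Psi(y/w),\qquad\psi(y)=c_0h^{s+1}\Psi(y/h),\qquad0<h\leq\min(1/2,w/40).$$
The constant $c_0$ is small. The implicit constants in the upper estimates below do not depend on it. Note that $\|\psi\|_{s+1}\lesssim c_0$.

\subsubsection{First and second moments}

For $k=1$, take $\varphi^0=0$ and $\varphi^1=\psi$. Then $\calJ\lesssim h^{2s+1}$ and $\Delta_1=c_0h^s$. Lemma~\ref{lem:transfer}, including case (a), applies with $h$ a small multiple of $n^{-1/(2s+1)}$. This is the usual one-dimensional argument.

For $k=2$, take $\varphi^0=0$ and $\varphi^1=-\log(1\pm\psi)$, with a uniform sign. Then
$$E(\xi,z)=\frac{\psi(\xi)\,(\psi(\xi)-\psi(z))}{1-\psi(\xi)^2},\qquad\calJ(\xi)\lesssim h^{4s+3}\I_{\{|\xi|\leq h\}},\qquad\Delta_2=c_0^2h^{2s}.$$
Take $h$ a small multiple of $n^{-1/(4s+4)}$. Since $\|(\varphi^1)'\|_\infty\lesssim h^s$, case (b) holds when $d-1>8m(s+1)/s$.

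\subsubsection{Third moment: localization to a square}\label{app:square}

To a finite signed sum of point masses $\nu$ on potentials, associate the kernel $\int e^{\varphi(\xi)-\varphi(z)}\nu(\ud\varphi)$. The \emph{mixed difference} of $\varphi_1,\dots,\varphi_l$ is the signed measure
$$\sum_{S\subset\{1,\dots,l\}}(-1)^{l-|S|}\,\delta_{\sum_{i\in S}\varphi_i}.$$
Its kernel is $\prod_i(e^{\varphi_i(\xi)-\varphi_i(z)}-1)$.

Suppose that $f$ vanishes on $[y_0,\infty)$ and $g$ vanishes on $(-\infty,y_0]$. Then the mixed difference of $\log(1+f)$ and $-\log(1+g)$ has kernel
\begin{equation}\label{eq:tensor}
\left(\frac{1+f(\xi)}{1+f(z)}-1\right)\left(\frac{1+g(z)}{1+g(\xi)}-1\right)=f(\xi)g(z),\qquad\xi\leq z.
\end{equation}
Indeed, both sides vanish unless $\xi<y_0<z$, and in that case $f(z)=g(\xi)=0$.

Let $\eta=c_0\min(1,h^{(s-1)/2})$, and let $\nu_0$ be the mixed difference of $\eta\zeta,\eta\zeta,\psi$. Put $\alpha=e^{\eta\zeta}-1$ and $\beta=e^{-\eta\zeta}-1$. The kernel of $\nu_0$ is
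$$E_0(\xi,z)=\big(\alpha(\xi)(1+\beta(z))+\beta(z)\big)^2\,\big(e^{\psi(\xi)-\psi(z)}-1\big),$$
and $\int(1+\varphi'(0))^3\nu_0(\ud\varphi)=6c_0\eta^2h^s$.

Let $\chi_-$ be a smooth cutoff at scale $h$, equal to $1$ on $(-\infty,-3h]$ and to $0$ on $[-2h,\infty)$. Put $\chi_+(z)=\chi_-(-z)$. With $N_j=\eta^j\max(1,h^{j-s-1})$, we have $\chi_-(\xi)E_0(\xi,z)=\sum_{j=0}^2f_j(\xi)g_j(z)$, where
$$f_j=\frac{c_0}{N_j}\,\chi_-\alpha^j,\qquad g_j=\frac{N_j}{c_0}\binom2j(1+\beta)^j\beta^{2-j}(e^{-\psi}-1).$$
All derivatives of $\alpha$ and $\beta$ are $O(\eta)$. On $[-4h,4h]$, those of order $i\geq0$ are also $O(\eta h^{1-i})$. Hence
$$\|f_j\|_{s+1}\lesssim c_0,\qquad\|g_j\|_{s+1}\lesssim N_j(\eta h)^{2-j}\leq\eta^2\max(1,h^{1-s})=c_0^2.$$
By \eqref{eq:tensor}, $\chi_-(\xi)E_0$ is the kernel of a sum of three mixed differences of order two. Exchanging the roles of $(\xi,\alpha,e^{\psi})$ and $(z,\beta,e^{-\psi})$ gives the same conclusion for $\chi_+(z)E_0$. In each of these six differences, one of the two potentials vanishes near $0$. They therefore contribute nothing to the moments at $0$.

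Subtract the six differences from $\nu_0$. The result has $16$ positive and $16$ negative unit masses. Let $\varphi^1$ be uniform on the positive ones and $\varphi^0$ on the negative ones. For small $c_0$, all these potentials have norm at most $1/4$. We obtain
\begin{equation}\label{eq:E}
E=\tfrac1{16}\big(1-\chi_-(\xi)-\chi_+(z)\big)E_0,\qquad\Delta_3=\tfrac38c_0\eta^2h^s.
\end{equation}
The kernel $E_0$ vanishes unless $|\xi|<h$ or $|z|<h$. So, on $\{\xi\leq z\}$, $E$ is supported in $[-3h,3h]^2$.

Write $t=z-\xi\in(0,6h]$, and let $\partial^j$ denote any partial derivative of total order $j\geq0$. Such a derivative is $O(\eta t^{1-j})$ for each of the two equal factors of $E_0$, and $O(c_0h^st^{1-j})$ for the last factor. For the cutoffs it is $O(t^{-j})$. Therefore
\begin{equation}\label{eq:symbol}
|\partial^jE|\leq C_j\,c_0\eta^2h^s\,t^{3-j}.
\end{equation}

Let $s\geq1$. Then $\Delta_3\asymp h^{2s-1}$, and \eqref{eq:symbol} gives $\calJ(\xi)\lesssim h^{4s+3}\I_{\{|\xi|\leq3h\}}$. Lemma~\ref{lem:transfer} applies with $h$ a small multiple of $n^{-1/(4s+4)}$.

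If $s>1$, then $\|f_j'\|_\infty\lesssim h^{s-1}$ and $\|g_j'\|_\infty\lesssim h^s$, and likewise for the factors of $\chi_+(z)E_0$. Every listed potential thus satisfies $\|\varphi'\|_\infty\lesssim h^{(s-1)/2}$. Case (b) holds when $d-1>16m(s+1)/(s-1)$.

\subsubsection{Third moment: localization to the diagonal}\label{app:whitney}

It remains to treat $s<1$, where $\eta=c_0$. If $s>1/2$, define $\tau\leq h$ by $\tau^{2s-1}=h^s$. If $s\leq1/2$, fix $h$ and put $\tau=0$.

Start from the pair in \eqref{eq:E}, and let
$$\Lambda=\log(\Gamma_{\varphi^1}/\Gamma_{\varphi^0})=\log(1+E/\Gamma_{\varphi^0}).$$
Both functions $\Gamma_{\varphi^i}$ are bounded away from zero. The derivatives of order $j$ of the listed potentials are $O(h^{-j})$. Hence $\Lambda$ also satisfies \eqref{eq:symbol}, and it has the same support as $E$.

\textbf{$\bullet$ Whitney decomposition}

Choose $\vartheta\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\vartheta(v-l)=1$. Choose $\varpi\in C_c^\infty(4,16)$ with $\sum_{\sigma\in2^{\mathbb Z}}\varpi(t/\sigma)=1$ for $t>0$. For $Q=(\sigma,l)$, with $\sigma\in2^{\mathbb Z}$, $\sigma\geq\tau$ and $l\in\mathbb Z$, set
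$$H_Q(\xi,z)=\exp\big(\vartheta(\xi/\sigma-l)\,\varpi((z-\xi)/\sigma)\,\Lambda(\xi,z)\big)-1.$$
Keep only those $Q$ for which $H_Q\neq0$. They satisfy $\sigma\leq3h/2$ and $|l\sigma|\leq3h+\sigma$. In both ranges of $s$, the choice of $\tau$ gives
\begin{equation}\label{eq:budget}
h^s\sigma^3\leq\sigma^{2s+2}.
\end{equation}
Use the coordinates $\tilde\xi=\xi/\sigma-l$ and $\tilde z=z/\sigma-l$. In these coordinates, $H_Q$ is supported in $[-1,1]\times[3,17]$. By \eqref{eq:symbol} and \eqref{eq:budget}, its derivatives of order at most $8$ are $O(c_0^3\sigma^{2s+2})$.

Expand $H_Q$ in the product of the real trigonometric bases $(e_p)_{p\geq1}$ of $(-2,2)$ and $(e^*_q)_{q\geq1}$ of $(2,18)$. The coefficients are $O(c_0^3\sigma^{2s+2}(pq)^{-4})$. Fix cutoffs $\chi_1\in C_c^\infty(-2,2)$ and $\chi_2\in C_c^\infty(2,18)$, equal to $1$ on $[-1,1]$ and on $[3,17]$ respectively. The functions $F_p=\chi_1e_p/p^2$ and $F_q^*=\chi_2e_q^*/q^2$ are bounded in $C^2$. Let $\pi_{pq}$ be the probability weights proportional to $(pq)^{-2}$. The expansion becomes
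\begin{equation}\label{eq:fourier}
H_Q(\xi,z)=c_0^2\sigma^{2s+2}\sum_{p,q}\pi_{pq}\,c_{pq}\,F_p(\tilde\xi)F_q^*(\tilde z),
\end{equation}
with $|c_{pq}|\lesssim c_0$. For small $c_0$, we have $|c_{pq}|\leq1$.

\textbf{$\bullet$ One pair of bumps}

Draw $(p,q)$ with law $\pi$. Given $(p,q)$, draw two uniform signs $S,S^*$. In version $1$ they are independent. In version $0$ they satisfy $\E[SS^*\,|\,p,q]=c_{pq}$. Put
$$f(y)=Sc_0\sigma^{s+1}F_p(y/\sigma-l),\qquad g(y)=S^*c_0\sigma^{s+1}F_q^*(y/\sigma-l),$$
and let $\varphi_Q^i=\log(1+f)-\log(1+g)$ in version $i$. We claim that
\begin{equation}\label{eq:ratio}
\Gamma_{\varphi_Q^0}=(1+H_Q)\,\Gamma_{\varphi_Q^1}\quad\text{on }\{\xi\leq z\}.
\end{equation}
Let $y_0=(l+2)\sigma$. If $\xi$ and $z$ lie on the same side of $y_0$, then $H_Q=0$. In that case $\varphi_Q^i(\xi)-\varphi_Q^i(z)$ involves only one of $f$ and $g$, whose law does not depend on the version. If $\xi<y_0<z$, then $\Gamma_{\varphi^i_Q}(\xi,z)=\E[(1+f(\xi))(1+g(z))]$. This equals $1$ in version $1$, and $1+H_Q$ in version $0$ by \eqref{eq:fourier}. The claim follows.

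\textbf{$\bullet$ Superposition of all scales}

Let $\widetilde\varphi^{\,i}=\varphi^i+\sum_Q\varphi_Q^i$, with independent summands. All the bumps lie in $[-32h,32h]\subset I$, and those of a given scale have bounded overlap. The sum at scale $\sigma$ therefore has derivative of order $j$ bounded by $O(c_0\sigma^{s+1-j})$, for $j=0,1,2$. So the series converges in $C^1$, uniformly in the randomness. Since $0<s<1$, the increment of its derivative over a distance $v$ is
$$\lesssim c_0\sum_{\sigma\in2^{\mathbb Z}}\min(\sigma^s,\,v\sigma^{s-1})\lesssim c_0v^s.$$
For small $c_0$, both $\widetilde\varphi^{\,i}$ are thus potentials.

The derivative $(\varphi_Q^i)'(0)$ involves at most one of $f$ and $g$, so its law does not depend on $i$. Moreover, $(\varphi^0)'(0)$ and $(\varphi^1)'(0)$ have the same first two moments, because a third mixed difference annihilates quadratic polynomials. By independence, the new pair still has $\Delta_3=\frac38c_0^3h^s$.

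Independence and bounded convergence also give $\Gamma_{\widetilde\varphi^{\,i}}=\Gamma_{\varphi^i}\prod_Q\Gamma_{\varphi^i_Q}$. By \eqref{eq:ratio}, for $\xi<z$,
\begin{equation}\label{eq:final}
\frac{\Gamma_{\widetilde\varphi^{\,1}}}{\Gamma_{\widetilde\varphi^{\,0}}}=\frac{e^{\Lambda}}{\prod_Q(1+H_Q)}=\exp\left(\Lambda(\xi,z)\sum_{\sigma<\tau}\varpi\big((z-\xi)/\sigma\big)\right).
\end{equation}

\textbf{$\bullet$ The case $1/2<s<1$}

The exponent in \eqref{eq:final} vanishes unless $|\xi|\leq3h$ and $z-\xi\leq16\tau$. By \eqref{eq:symbol}, this exponent and its derivative in $z$ are $O(h^s\tau^2)$. The function $\Gamma_{\widetilde\varphi^{\,0}}$ and its derivative in $z$ are bounded. For the new pair, it follows that
$$\calJ(\xi)\lesssim h^{2s}\tau^5\,\I_{\{|\xi|\leq3h\}}.$$
Now $h^{2s+1}\tau^5=\tau^{(4s^2+5s-1)/s}$. So \eqref{eq:info} holds when $\tau$ is a small multiple of $n^{-s/(4s^2+5s-1)}$, and then $\Delta_3\asymp\tau^{2s-1}\asymp n^{-\gamma_3}$. Lemma~\ref{lem:transfer} gives the lower bound.

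\textbf{$\bullet$ The case $s\leq1/2$}

The sum in \eqref{eq:final} is empty. The two survival functions coincide, while $\Delta_3$ is a positive constant. Lemma~\ref{lem:transfer} applies with $\calJ=0$, which completes the proof of Theorem~\ref{th:lower}.

Finally, realize $\widetilde\varphi^{\,i}$ as a Borel function of $u$ on the atomless probability space $(\mathbb S^{d-1},\ud u)$, and put $\lambda_i=1+\partial_y\widetilde\varphi^{\,i}$. These two jump rates have the same $G$ and different values of $M_3$. This proves Theorem~\ref{th:critical}.

\subsubsection{Higher moments}\label{app:four}

For small $\eta>0$, put $\varphi_i=\log(1+6\eta\zeta/i)$ for $i=1,2,3$. Let $\varphi^1$ be uniform on $(\varphi_1,\varphi_3,\varphi_1+\varphi_2,\varphi_2+\varphi_3)$, and let $\varphi^0$ be uniform on $(\varphi_2,\varphi_1+\varphi_3)$. The algebraic identity \eqref{eq:harmonic}, evaluated at $6\eta\zeta(\xi)$ and $6\eta\zeta(z)$, gives $E=0$.

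The derivatives at $0$ are $\eta\cdot(6,2,9,5)$ and $\eta\cdot(3,8)$. These two lists have the same first three moments, and their fourth moments differ by $36\eta^4$. Hence
$$\Delta_k=36\binom k4\eta^4+O(\eta^5).$$
Take $\eta$ a small multiple of $n^{-2m/(d-1)}$. Since $d-1>8m$, we have $n\Delta_k\to\infty$. Lemma~\ref{lem:transfer}, with case (b) if $m\geq1$, proves Proposition~\ref{pr:four}.

\end{document}
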